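# Critical overlap of random cues in classical and quantum Hopfield networks far from saturation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hopfield network of $N$ neurons stores $\alpha N$ random patterns and starts from a randomly corrupted pattern with overlap $m_0$. We ask how large $m_0$ must be for recall, taking $N\to\infty$ before the long-time limit. At every load $\alpha$, we determine the best overlap attainable by neurons that communicate through the Hebb couplings in a bounded number of rounds. The resulting bound holds at all times for the continuous-time quantum Monte Carlo dynamics of the transverse-field model, for any Trotter number and annealing schedule. At small load it forbids recall below $m_0\simeq(\sqrt2/3)^{1/2}\alpha^{3/4}$, and suitably designed neurons attain this constant. Conversely, in the ordered phase and at small load, heat-bath updates of whole worldlines recall the pattern whenever $m_0\ge C\alpha^{3/4}$. For a fixed transverse field in $(0,1)$, $C$ stays bounded in the Trotter and zero-temperature limits. The critical overlap is therefore of order $\alpha^{3/4}$ for this dynamics, and in particular for classical Glauber dynamics at each temperature $0<T<1$.

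## 1. Introduction

The equilibrium theory of the Hopfield model [1] goes back to Amit, Gutfreund and Sompolinsky [2], and its free energy has recently been treated rigorously [3]. Nishimori and Nonomura [4] studied the model in a transverse field under the static approximation, which Okajima and Kabashima [5] later removed at finite Trotter number. These theories say when a retrieval state exists. They do not say from which cues the network finds it.

The standard measure of this ability is the *critical overlap*, the weakest random cue from which a pattern is recalled. Amari and Maginu [6] estimated it from closed equations for the overlap and the noise variance, and Okada [7] refined their closure. For a small signal-to-noise ratio $r$ and small load $\alpha$, the Amari–Maginu map reads $r\mapsto r(1+r^2/3-\pi\alpha/4+\cdots)$, starting from $r=m_0/\sqrt\alpha$. It thus predicts a critical overlap proportional to $\alpha$. Exact path-integral equations are known [8, 9], but their number of order parameters grows with time. Komlós and Paturi [10] proved that a fixed fraction of errors is largely corrected at small load. To our knowledge, the order of the critical overlap has not been determined, even for the classical model.

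For the quantum model, Inoue [11] proposed to study recall through the master equation of the quantum Monte Carlo method. With finitely many patterns and under the static approximation, he obtained a closed flow for the overlaps; see also [12]. In the ordered phase this flow recalls a pattern from every positive overlap, because it omits the cross-talk of the other patterns.

In this paper we restore the cross-talk and use no closure assumption. For random patterns, random cues and $N\to\infty$ at fixed time, we prove three results.

1. At every load, one scalar function determines the best overlap attainable by any local rule, as defined in section 2.1. The same bound holds for the master equation, under any annealing schedule (Theorem 3).
2. As $\alpha\to0$, the optimal critical overlap is $(0.6865\ldots+o(1))\,\alpha^{3/4}$ (Corollary 4). This rules out the linear Amari–Maginu law in its original setting, the noiseless parallel dynamics.
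3. In the ordered phase and at small load, worldline heat-bath dynamics recalls from $m_0\ge C\alpha^{3/4}$ (Theorem 5). Thermal and quantum noise therefore both achieve the optimal exponent.

The exponent has a simple explanation. At first the network amplifies signal and cross-talk equally, so their ratio stays of order $r=m_0/\sqrt\alpha$. After saturation the signal gains at rate $r^2$, while the cross-talk rearranges itself in a time $\alpha^{-1/2}$. Recall requires $r^2\gtrsim\sqrt\alpha$.

Several tools are borrowed. We use the state evolution of approximate message passing [13, 14]. The idea of bounding all first-order iterations by one Bayesian recursion is due to Celentano, Montanari and Wu [15]. Dudeja, Liu and Ma [16] developed it for rotationally invariant noise, and theirs is the closest precedent for Theorem 3. Our optimal neuron emits a sigmoid minus a linear term, a shape found by Meilijson and Ruppin [17] for two rounds. The passage to continuous time uses a gradient estimate of Bakry–Émery type; for sequential updates in spin glasses, see [18].

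The plan is as follows. Sections 2 and 3 define the models and their dynamics, and section 4 derives the limit $N\to\infty$. Section 5 proves the general bound, and section 6 proves recall. The last section summarizes the results and their limits.

## 2. The Hopfield model

### 2.1. The classical system

The patterns $\xi_i^\mu=\pm1$, with $i\le N$ and $\mu\le p$, are independent and unbiased, and $p/N\to\alpha>0$. The couplings are
$$J_{ij}=\frac1N\sum_{\mu=1}^p\xi_i^\mu\xi_j^\mu\quad(i\ne j),\qquad J_{ii}=0 .$$
The operator norm $\|J\|$ is bounded with probability tending to one. The cue $S$ is obtained by flipping each entry of $\xi^1$ independently with probability $(1-m_0)/2$.

We allow very general neurons. In a **local rule**, neuron $i$ has a private sequence $\omega_i$ of independent uniform variables. In round $n=0,1,\dots$ it emits $\sigma_i^n$ and receives $h_i^n$, where
$$\sigma_i^n=u_n(S_i,\omega_i,h_i^0,\dots,h_i^{n-1})\in[-1,1],\qquad h_i^n=\sum_jJ_{ij}\sigma_j^n .$$
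Each $u_n$ is independent of $N$, uses finitely many uniform variables, and is continuous Lebesgue-almost everywhere. We require the $u_n$ to be linearly independent modulo null sets. An output that is identically a linear combination of earlier ones need not be sent, since its field is already known.

The noiseless parallel dynamics, $u_0=S$ and $u_n=\operatorname{sgn}h^{n-1}$, is a local rule. The definition also allows non-monotonic responses and unlimited memory.

### 2.2. The quantum system

The quantum Hopfield model has the Hamiltonian
$$H=-\sum_{i<j}J_{ij}\sigma_i^z\sigma_j^z-\Gamma\sum_i\sigma_i^x,\qquad\Gamma>0,$$
and inverse temperature $\beta=1/T$.

## 3. Quantum Monte Carlo dynamics

The Suzuki–Trotter decomposition with $M$ slices replaces each neuron by a *worldline* $\sigma_i\in\{\pm1\}^{\mathbb Z_M}$. Put $\epsilon=\beta/M$ and $B=\frac12\log\coth\epsilon\Gamma$. Given the other worldlines, $\sigma_i$ has the law $\nu_{h_i}$, where $h_i=\sum_jJ_{ij}\sigma_j\in\mathbb R^M$ and
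$$\nu_h(\sigma)\propto\exp\Big(B\sum_k\sigma_k\sigma_{k+1}+\epsilon\sum_kh_k\sigma_k\Big).$$
Initially every slice equals the cue. We consider two master equations.

- **Single-spin dynamics**, the type used in [11]: each spin of each slice is redrawn at rate one from its conditional law.
- **Worldline dynamics** [19]: each whole worldline is redrawn at rate one from $\nu_{h_i}$.

For $M=1$ both are the classical Glauber dynamics. An *annealing schedule* is a pair of continuous positive functions $\beta(t),\Gamma(t)$.

We also use the **$\Delta$-dynamics**, for $0<\Delta\le1$. In each step, of duration $\Delta$, every worldline is redrawn independently with probability $\Delta$, using the fields at the start of the step.

Let $\mathcal M(h)$ be the mean of $\nu_h$. In a constant field $x$ all its components equal a number $f(x)$. The transfer matrix gives
$$\chi:=f'(0)=\epsilon\coth(\epsilon\Gamma)\tanh(\beta\Gamma),\qquad \lim_{M\to\infty}f(x)=\frac{x\tanh\beta\sqrt{x^2+\Gamma^2}}{\sqrt{x^2+\Gamma^2}} .$$
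For $M=1$ we have $f(x)=\tanh\beta x$. The one-pattern flow of [11] is $\dot m=-m+f(m)$. In the ordered phase $\chi>1$ it has a unique positive fixed point $m_*$.

## 4. Derivation of the deterministic limit

### 4.1. The effective single neuron

Let $(\xi,S,\omega)$ be distributed as $(\xi_i^1,S_i,\omega_i)$. For a local rule, define recursively
$$\sigma^n=u_n(S,\omega,h^0,\dots,h^{n-1}),\qquad h^n=\xi m^n+\eta^n+\alpha\sum_{k<n}K_{nk}\sigma^k, \tag{1}$$
$$m^n=\mathbb E\,\xi\sigma^n,\qquad R=\mathbb E\,\sigma\sigma^{\mathsf T},\qquad K=(1-G)^{-1},\qquad Q=\alpha KRK^{\mathsf T}. \tag{2}$$
Here $\eta$ is centred Gaussian with covariance $Q$, independent of $(\xi,S,\omega)$. The strictly lower triangular matrix $G$ is defined by $\mathsf P\sigma=G\eta$, where $\mathsf P$ is the orthogonal projection onto the linear span of the $\eta^k$. By Gaussian integration by parts, $G_{nk}$ is the derivative of $\mathbb E\sigma^n$ under a shift of $\eta^k$.

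The recursion is well defined. Suppose that $Q$ is nonsingular on the rounds before $n$. The map $\eta\mapsto h$ is a triangular translation, so the conditional law of $(h^k)_{k<n}$ given $(\xi,S,\omega)$ is equivalent to Lebesgue measure. Linear independence then makes $R$, and hence $Q$, nonsingular up to round $n$.

**Proposition 1.** *For every local rule and every $n$, $N^{-1}\sum_i\xi_i^1\sigma_i^n\to m^n$ in probability.*

*Proof.* Let $X_{i\mu}=\xi_i^\mu/\sqrt N$ for $\mu\ge2$. We use the following case of state evolution, which originates in [13] and holds for such non-Gaussian matrices by [14]. Let $K$ be any lower triangular matrix with unit diagonal. Let $\sigma_i^n$ be a bounded Lipschitz function of $\eta_i^0,\dots,\eta_i^{n-1}$ and of bounded i.i.d. side variables independent of $X$, and set
$$z^n=X^{\mathsf T}\sigma^n-\sum_{k<n}G_{nk}v^k,\qquad v^n=\sum_{k\le n}K_{nk}z^k,\qquad \eta^n=Xv^n-\alpha\sum_{k\le n}K_{nk}\sigma^k .$$
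Then the joint empirical law of the side variables and the $\eta_i$ converges in probability, together with its second moments. In the limit, $\eta$ is centred Gaussian with covariance $\alpha KRK^{\mathsf T}$ and independent of the side variables. Here $R$ and $G_{nk}=\mathbb E\,\partial\sigma^n/\partial\eta^k$ are computed in the limit law, and $R$ is assumed nonsingular.

The choice $K=(1-G)^{-1}$ gives $v^n=X^{\mathsf T}\sigma^n$. Moreover,
$$J=XX^{\mathsf T}+N^{-1}\xi^1\xi^{1\mathsf T}-(p/N)I .$$
For Lipschitz rules, induction on $n$ now shows that the empirical law converges to (1). Replacing an empirical overlap by its limit, or $p/N$ by $\alpha$, causes a vanishing mean-square error.

For a general rule, mollify the $u_n$ and run both networks with the same randomness. Let $N\to\infty$ and then remove the mollification. Suppose that, before round $n$, the parameters (2) converge and the two networks agree in mean square. The limiting fields have a density, so the discontinuities of $u_n$ carry no mass. Hence the outputs of round $n$ agree in mean square. So do the next fields, since $\|J\|$ is bounded. The new parameters also converge, because the new row of $G$ is $\mathbb E[\sigma^n\eta^{\mathsf T}]Q^{-1}$. This completes the induction. ∎

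### 4.2. The master equation

An asynchronous dynamics makes of order $N$ successive updates per unit time, so Proposition 1 does not apply directly. Define the *frozen dynamics* by recomputing the fields $h_i$ only at multiples of a time $\delta$.

The frozen dynamics is a local rule. Each neuron sends $S_i$ once, and then the $M$ entries of its worldline after every step. The outputs are linearly independent because each new worldline has full support given the past. The same is true of the $\Delta$-dynamics. For worldline updates at fixed parameters, a frozen step is a step of the $\Delta$-dynamics with $\Delta=1-e^{-\delta}$.

**Proposition 2.** *Fix $M$, a schedule, a time $t$, and either master equation. The overlap of each slice with $\xi^1$ converges in probability to a number $m(t)$, the same for all slices. This number is the limit of the limiting frozen overlaps as $\delta=t/n\to0$.*

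*Proof.* Condition on the patterns and the cue. In this proof, constants may depend on $M$, $t$, the schedule and $\|J\|$, but not on $N$ or $\delta$.

Write the generator as $L=\sum_{j,y}w_j^y\partial_j^y$, where $\partial_j^yg$ is the change in $g$ when worldline $j$ is replaced by $y$. The rates are bounded. For allowed moves, $\log w_j^y$ has bounded first and second derivatives in $h_j$.

Let $g$ solve the backward equation $\dot g=Lg$, starting from the overlap of one slice. For fixed $i$, let $\sigma^x$ be $\sigma$ with worldline $i$ replaced by $x$. Put
$$\nabla_ig=\big(g(\sigma^x)-g(\sigma^{x'})\big)_{x,x'},\qquad W=\sum_i|\nabla_ig|^2,\qquad H_i^2=\sum_{j,y}w_j^y|\partial_j^y\nabla_ig|^2 .$$
Then
$$\dot W-LW=2\sum_i\langle\nabla_ig,[\nabla_i,L]g\rangle-\sum_iH_i^2 .$$

The term $j=i$ of the commutator is $O(|\nabla_ig|)$. For $j\neq i$, each component is the difference of two expressions of the form
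$$\sum_y\big(w_j^y(\sigma^x)-w_j^y(\sigma)\big)\,\partial_j^yg(\sigma^x).$$
The field $h_j$ changes by $J_{ij}(x-\sigma_i)$, so the difference of the rates is $O(|J_{ij}|w_j^y)$. By Cauchy–Schwarz, replacing $\partial_j^yg(\sigma^x)$ by $\partial_j^yg(\sigma)$ costs $O(H_i)$ after summation over $j$. Taylor expansion of the rates then gives
$$|[\nabla_i,L]g|\le C\Big(|\nabla_ig|+\Big|\sum_jJ_{ij}U_j\Big|+\sum_jJ_{ij}^2|\nabla_jg|+H_i\Big).$$
Here $U_j=\sum_y(\partial w_j^y/\partial h_j)\,\partial_j^yg$ satisfies $|U_j|\le C|\nabla_jg|$. The matrix $(J_{ij}^2)$ has norm at most $\|J\|^2$. The terms containing $H_i$ are absorbed by $-\sum H_i^2$, and we obtain $\dot W-LW\le CW$. Initially $W\le C/N$, so the maximum principle gives $W\le C/N$ up to time $t$.

Dynkin's formula now bounds the variance of the overlap by $C/N$. Applied along the frozen process, it bounds the difference of the two mean overlaps by
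$$\frac{C}{\sqrt N}\int_0^t\Big(\mathbb E\sum_i|h_i(s)-h_i(\delta\lfloor s/\delta\rfloor)|^2\Big)^{1/2}ds\le C\sqrt\delta ,$$
where $h(s)=J\sigma(s)$. The last inequality holds because at most $CN\delta$ worldlines change during a step, on average. Proposition 1 gives the convergence. Rotation symmetry makes the limit independent of the slice. ∎

## 5. General bound on the pattern-recalling process

### 5.1. The flow of the signal-to-noise ratio

Let $0<m_0<1$, and let $Z$ be an independent standard Gaussian variable. The posterior mean of $\xi$, given $S$ and $s\xi+\sqrt sZ$, is
$$\hat\xi_s=\tanh\big(S\operatorname{artanh}m_0+s\xi+\sqrt sZ\big).$$
Put $e(s)=1-\mathbb E\hat\xi_s^2$ and
$$\Phi(s)=(1+s)-(1+s)^2e(s),\qquad s_\infty=\inf\{s\ge0:\Phi(s)\le\alpha s\}.$$
Define $\overline m=\mathbb E|\hat\xi_{s_\infty}|$, with $\overline m=1$ if $s_\infty=\infty$.

**Theorem 3.** *Let $\alpha>0$ and $0<m_0<1$.*

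*(a) The supremum of $|m^n|$ over all local rules and all $n$ equals $\overline m$. It is unchanged if the outputs are restricted to $\pm1$.*

*(b) For both master equations, every $M$ and every annealing schedule, $|m(t)|\le\overline m$ for all $t\ge0$.*

*Proof.* The identity $e'(s)=-\mathbb E(1-\hat\xi_s^2)^2$ for the Gaussian channel [20] gives
$$\Phi(0)=m_0^2,\qquad\Phi'(s)=\mathbb E\big[((1+s)\hat\xi_s^2-s)^2\big]\ge0. \tag{3}$$

By (1), knowing $(S,\omega,h^{<n})$ is equivalent to knowing $(S,\omega,y^{<n})$, where $y=\xi m+\eta$. Restrict $m$ and $Q$ to the rounds before $n$, and put
$$\lambda=Q^{-1}m,\qquad s_n=m^{\mathsf T}Q^{-1}m,\qquad s_0=0.$$
Then $\lambda\cdot y=s_n\xi+\lambda\cdot\eta$, and $\lambda\cdot\eta$ has variance $s_n$. The posterior mean of $\xi$, given everything the neuron knows, is therefore $\hat\xi_{s_n}$. In particular,
$$|m^n|\le\mathbb E|\hat\xi_{s_n}|. \tag{4}$$

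For $k\le n$, the definition of $G$ gives $\mathbb E[\sigma^k\,\lambda\cdot\eta]=(Gm)^k$. Conditioning on what the neuron knows, we obtain
$$b^k:=((1-G)m)^k=\mathbb E[\sigma^k(\xi-\lambda\cdot\eta)]=\mathbb E[\sigma^k\Psi],\qquad \Psi=(1+s_n)\hat\xi_{s_n}-\lambda\cdot y . \tag{5}$$
The variable $\xi-\lambda\cdot\eta=(1+s_n)\xi-\lambda\cdot y$ has second moment $1+s_n$. Its mean conditional variance is $(1+s_n)^2e(s_n)$. Hence $\mathbb E\Psi^2=\Phi(s_n)$. By (2) and Bessel's inequality,
$$\alpha s_{n+1}=b^{\mathsf T}R^{-1}b\le\mathbb E\Psi^2=\Phi(s_n). \tag{6}$$
Since $\Phi$ is nondecreasing, induction gives $s_n\le s_\infty$. By Jensen's inequality $\mathbb E|\hat\xi_s|$ is nondecreasing in $s$, so (4) gives $|m^n|\le\overline m$. Proposition 2 then proves (b).

It remains to attain the bound. Suppose that a rule has reached the ratio $s$, and let $\Psi$ be as in (5). Each neuron can compute $\Psi$, since $K$ and $\lambda$ are deterministic. Append $\ell$ rounds in which it emits conditionally independent signs with mean $\tanh(\theta\Psi)$. These outputs use only the earlier fields, so (5) holds for them with the same $\Psi$. The equality in (6), tested on their average, gives
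$$\alpha s_{\rm new}\ge\frac{(\mathbb E\,\Psi\tanh\theta\Psi)^2}{\mathbb E\tanh^2\theta\Psi+1/\ell}.$$
The right side tends to $\Phi(s)$ as $\ell\to\infty$ and then $\theta\to0$.

Thus the supremum $s^\dagger$ of the ratios reached with binary outputs is either infinite or satisfies $\Phi(s^\dagger)\le\alpha s^\dagger$. In both cases $s^\dagger\ge s_\infty$. A last sign with mean $\tanh(\hat\xi_s/\theta)$ has overlap tending to $\mathbb E|\hat\xi_s|$ as $\theta\to0$. ∎

### 5.2. The limit of small load

Let $m_{\rm opt}(\alpha)$ be the infimum of the $m_0$ for which $\overline m=1$, that is, for which $\Phi(s)>\alpha s$ for all $s\ge0$. The function $\Phi$ is nondecreasing in $m_0$, because a weaker cue is a noisy copy of a stronger one.

**Corollary 4.** *A cue $m_0<1$ with $\overline m=1$ exists if and only if $\alpha\le1$. As $\alpha\to0$,*
$$m_{\rm opt}(\alpha)=(\kappa_0+o(1))\,\alpha^{3/4},\qquad\kappa_0=(\sqrt2/3)^{1/2}.$$
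*For each $\kappa<\kappa_0$ and all sufficiently small $\alpha$, $m_0\le\kappa\alpha^{3/4}$ implies $\overline m\le\alpha^{1/4}$.*

*Proof.* A Gaussian integration gives
$$e(s)\le\mathbb E(1-\hat\xi_s^2)^{1/2}=(1-m_0^2)^{1/2}e^{-s/2}.$$
Hence $\Phi(s)/s\to1$. Since $(1+s)^2e^{-s/2}<4$, we have $\Phi(s)>s$ for all $s$ if $1-m_0^2\le1/16$. For $\alpha>1$, the bound $\Phi\le1+s$ makes $s_\infty$ finite. This proves the first claim.

For $s\le1$ and $m_0\le1/2$, we have $\hat\xi_s=\sqrt sZ+O(m_0+s)$ in $L^4$. Therefore, in $L^2$,
$$(1+s)\hat\xi_s^2-s=s(Z^2-1)+O(s^{3/2}+m_0\sqrt s+m_0^2).$$
By (3), for each $\theta>0$ there are $s_\theta>0$ and $C_\theta$ such that
$$\big|\Phi(s)-m_0^2-\tfrac23s^3\big|\le\theta s^3+C_\theta m_0^4s\qquad(s\le s_\theta). \tag{7}$$
The maximum of $\alpha s-\frac23s^3$ is $\kappa_0^2\alpha^{3/2}$, attained at $s=\sqrt{\alpha/2}$.

If $m_0\le\kappa\alpha^{3/4}$ with $\kappa<\kappa_0$, then (7) gives $s_\infty\le\sqrt{\alpha/2}$ for small $\alpha$. Since $e'\ge-1$,
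$$\overline m^{\,2}\le1-e(s_\infty)\le m_0^2+s_\infty\le\sqrt\alpha .$$

If $m_0=\kappa\alpha^{3/4}$ with $\kappa>\kappa_0$, choose $\theta$ small. Then (7) gives $\Phi(s)>\alpha s$ on $[0,s_\theta]$ for small $\alpha$. On $[s_\theta,\infty)$, $\Phi(s)/s$ is at least its value for $m_0=0$. That value is continuous, positive and tends to one, so it exceeds $\alpha$ when $\alpha$ is small. ∎

## 6. Recall under thermal and quantum noise

We now show that the ordinary heat-bath dynamics achieves the same exponent. Fix $\Lambda\ge2$, and consider time-independent parameters with
$$1+1/\Lambda\le\chi\le\Lambda,\qquad\Gamma\le\Lambda. \tag{8}$$
In this section, the positive constants $c,C$ depend only on $\Lambda$.

For $M=1$, (8) covers each temperature $0<T<1$ with a suitable $\Lambda$. For fixed $0<\Gamma<1$, we have $\chi\to1/\Gamma$ as $\beta\to\infty$ and $\epsilon\to0$. One value of $\Lambda$ therefore covers the limit of purely quantum noise.

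**Theorem 5.** *There are $\alpha_0>0$ and $C_*$, depending only on $\Lambda$, with the following property. Assume (8), $\alpha\le\alpha_0$ and $C_*\alpha^{3/4}\le m_0\le1$. Then, for the worldline dynamics and for every $\Delta$-dynamics,*
$$|m(t)-m_*|\le C_*\sqrt\alpha\qquad\text{for all }\ t\ge C_*\Big(\log\frac1\alpha+\frac{\alpha}{m_0^2}\Big).$$

By Proposition 2, it suffices to treat the $\Delta$-dynamics with constants independent of $\Delta$.

### 6.1. A single worldline

Let $|l|$ be $\epsilon$ times the distance from $l$ to $0$ in $\mathbb Z_M$. Put
$$D(h)_{kl}=\frac{\partial\mathcal M_k}{\partial h_l}=\epsilon\operatorname{Cov}_h(\sigma_k,\sigma_l),\qquad f_n(h)=\frac{d^n}{dx^n}\mathcal M_0(h+x)\Big|_{x=0},$$
where $x$ is added to every slice. The entries of $D$ are nonnegative by the FKG inequality. In particular, $\epsilon\le\chi\le\beta$.

**Lemma 6.** *Assume (8).*

*(a) For $0\le n\le4$, $|f_n|\le C$ and $|f_n(h)-f_n(h')|\le\sum_l\pi_l|h_l-h_l'|$, where $\pi_l=C\epsilon e^{-c|l|}$.*

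*(b) For $|l|\le2\Lambda$, $\;D(h)_{0l}\ge c\epsilon\exp(-4\epsilon\sum_{|k|\le10\Lambda}|h_k|)$.*

*(c) For $0\le q\le1$, the function $F(x)=\mathbb Ef(x+qZ)$ satisfies $F(x)-xF'(x)\ge cx^3$ on $[0,1]$.*

*Proof.* Since $\tanh(\beta\Gamma)/\Gamma\le\chi\le\Lambda$, either $\beta\le20\Lambda$ or $\Gamma\ge1/(2\Lambda)$.

(a) For a ferromagnetic Ising model in an arbitrary field, the covariance of two spins is at most its zero-field value [21, Corollary 1.3]. In both cases this gives
$$\operatorname{Cov}_h(\sigma_0,\sigma_l)\le2e^{-2\Gamma|l|}\le Ce^{-c|l|}.$$
An $n$th partial derivative of $\mathcal M_0$ is $\epsilon^n$ times the joint cumulant of $\sigma_0,\sigma_{l_1},\dots,\sigma_{l_n}$. Split these sites into two groups at distance at least $\max_i|l_i|/n$. The cumulant is a bounded combination of covariances between products of spins from the two groups. By FKG, each such covariance is bounded in absolute value by the sum of the pair covariances. For $n\le5$ the cumulant is thus at most $Ce^{-c\max|l_i|}$ in absolute value. Summation gives (a).

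(b) If $\beta\le20\Lambda$, let $I$ be the whole ring. Otherwise let $I=\{|k|\le5\Lambda\}$ and condition on the spins outside $I$. By FKG, the covariance is at least the mean conditional covariance.

Write the conditional covariance with two replicas, as $\frac12\mathbb E(\sigma_0-\sigma_0')(\sigma_l-\sigma_l')$. For each value of $\sigma+\sigma'$ the contribution is nonnegative, by Griffiths' inequality on the disagreement set. Switching on $h$ multiplies this contribution by at least $\exp(-4\epsilon\sum_I|h_k|)$. It therefore suffices to treat $h=0$.

On the whole ring the covariance is at least $e^{-2\Gamma|l|}$. In the other case the spins form a bridge of the two-state chain with flip rate $\Gamma\in[1/(2\Lambda),\Lambda]$. The covariance is four times the determinant of the joint law of $(\sigma_0,\sigma_l)$. This determinant is at least $e^{-2\Gamma|l|}$ times a product of four transition probabilities over distances at least $3\Lambda$. It is therefore at least $c$.

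(c) By the Lee–Yang theorem, the partition function in a constant field is proportional to $\prod_j(1+x^2/y_j^2)$ with real $y_j$ [22]. Hence
$$\frac{f(x)}x=\frac2\beta\sum_j\frac1{x^2+y_j^2}$$
is convex in $x^2$. It exceeds $1$ at $x=0$ and is at most $1/2$ at $x=2$, so $f'''(0)\le-3/4$. By (a), $f''(y)\le-cy$ on an interval $[0,y_0]$ with $c\le y_0\le1$. By the GHS inequality, $f''\le0$ on $[0,\infty)$.

Let $\gamma_q$ be the density of $qZ$. For $x\ge0$,
$$F''(x)=\int_0^\infty f''(y)\,\gamma_q(y-x)\,\big(1-e^{-2xy/q^2}\big)\,dy\le0 .$$
For $x\le y_0/2$, keep only $y-x\in[qy_0/4,qy_0/2]$. This interval has Gaussian mass at least $c$, and on it $y(1-e^{-2xy/q^2})\ge cx$. Thus $F''(x)\le-cx$ on $[0,y_0/2]$, which also holds for $q=0$. The claim follows from $F(x)-xF'(x)=-\int_0^xyF''(y)\,dy$. ∎

### 6.2. Flows of the signal and the cross-talk

The dynamics commutes with a global sign change, so we may set $\xi=1$ in (1). For $t\in\Delta\mathbb N$, write the effective field as
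$$h(t)=m(t)+\eta(t)+\Theta(t),\qquad\Theta=\alpha(K-1)\sigma .$$
By induction, all these processes are jointly stationary under rotations of the slices. We write $\|\cdot\|$ for the $L^2$ norm at one slice.

Put $\varphi=\mathsf P\sigma=G\eta$ and $q(t)=\|\varphi(t)\|$, so that $q\le1$ and $\varphi(0)=0$. By (2), $\eta=\varphi+\sqrt\alpha\,\zeta$, where $\zeta$ is Gaussian with covariance $R$. Also by (2), $\|\alpha(K\sigma)(t)\|=\sqrt\alpha\|\eta(t)\|$. Therefore, *at all times*,
$$\|\eta(t)-\varphi(t)\|=\sqrt\alpha,\qquad\|\Theta(t)\|\le3\sqrt\alpha. \tag{9}$$

The effective neuron is monotone. Indeed, $\nu_h$ increases stochastically with $h$. As long as $K\ge0$, raising the cue or the path $m+\eta$ therefore raises $\sigma$ and $\Theta$ under a stepwise coupling. The next rows of $G$, and of $K=\sum_jG^j$, are then nonnegative too.

Let $(\sigma^\circ,\Theta^\circ)$ be the process with the same $K$ and $\eta$, with an unbiased cue, and with $m$ replaced by zero. The law of $(\eta,\sigma^\circ,\Theta^\circ)$ is symmetric under a global sign change. Induction gives $m\ge0$ and a coupling with $\Theta\ge\Theta^\circ$. Hence
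$$\mathbb E|\Theta_l^\circ|=2\,\mathbb E(\Theta_l^\circ)_+\le2\,\mathbb E|\Theta_l|\le6\sqrt\alpha .$$
Define $F_t(x)=\mathbb E\mathcal M_0(x+\varphi(t))$. Symmetry, (9) and Lemma 6(a) give
$$\mathbb E\mathcal M_0(h(t))\ge\mathbb E\mathcal M_0(m+\eta+\Theta^\circ)=\int_0^m\mathbb Ef_1(x+\eta+\Theta^\circ)\,dx\ge F_t(m)-C\sqrt\alpha\,m . \tag{10}$$
The error is proportional to $m$, which allows us to follow a very weak signal.

Introduce the circulant matrix
$$A(t)=(1-\Delta)I+\Delta\,\mathbb ED(m(t)+\varphi(t)).$$
Its row sum is $a(t)=1-\Delta+\Delta g(t)$, where $g(t)=F_t'(m(t))$. Lemma 6(a,b) and Jensen's inequality give $c\le g\le C$, so $e^{-C\Delta}\le a\le e^{C\Delta}$.

Given $\eta$ and the past, the mean of $\sigma(t+\Delta)$ is $(1-\Delta)\sigma(t)+\Delta\mathcal M(h(t))$. Apply $\mathsf P$, and use (9) and Gaussian integration by parts. This gives
$$\varphi(t+\Delta)=A(t)\varphi(t)+\Delta\,r(t),\qquad\|r(t)\|\le C\sqrt\alpha. \tag{11}$$
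Taking expectations instead, and using (10) and (9) respectively, gives
$$m(t+\Delta)\ge am+\Delta\big[F_t(m)-mF_t'(m)\big]-C\Delta\sqrt\alpha\,m, \tag{12}$$
$$m(t+\Delta)=m+\Delta\,(f(m)-m)+O\big(\Delta(q+\sqrt\alpha)\big). \tag{13}$$

Let $\Pi(t)=\prod_{s<t}a(s)$ be the accumulated gain. We claim that
$$\sqrt\alpha\,\Pi(t)\le C\qquad(t\le\alpha^{-1/2}). \tag{14}$$

To prove this, we follow the cross-talk of the cue. Put $k(t)=\mathbb E[\sigma_0(t)\zeta(0)]\le1$ and $R_t=\mathbb E[\sigma_0(t)S]$. Monotonicity and the nonnegativity of the means give $\mathbb E[\mathcal M_0(h(t))S]\ge0$. Hence $R_t\ge(1-\Delta)^{t/\Delta}$.

The quantity $\mathbb E[\mathcal M_0(h(t))\zeta(0)]$ is the derivative of $\mathbb E\mathcal M_0(h(t))$ when $\eta$ is shifted along the path
$$\mathbb E[\eta(s)\zeta(0)]=k(s)+\sqrt\alpha R_s .$$
This path is constant over the slices and, inductively, nonnegative. By monotonicity, the derivative is at least its direct part, $(k(t)+\sqrt\alpha R_t)\,\mathbb Ef_1(h(t))$. Since $\mathbb Ef_1(h(t))=g(t)+O(\sqrt\alpha)$,
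$$k(t+\Delta)\ge a(t)(1-C\Delta\sqrt\alpha)\,k(t)+c\Delta\sqrt\alpha\,(1-\Delta)^{t/\Delta}.$$
Keeping the source terms from times below one gives $k(t)\ge c\sqrt\alpha\,\Pi(t)$ for $1\le t\le\alpha^{-1/2}$. This proves (14), which is trivial for $t<1$.

### 6.3. Validity of the static approximation

We next show that the cross-talk varies slowly along imaginary time. For a stationary field $\psi$, define
$$\mathcal E(\psi)^2=\epsilon\sum_{|l|\le2\Lambda}\mathbb E(\psi_l-\psi_0)^2 .$$
The function $d(l)=\|\psi_l-\psi_0\|$ is subadditive. Averaging $d(l)\le d(k)+d(l-k)$ over $|k|\le\Lambda$ gives $d(l)\le C\mathcal E(\psi)$ for $|l|\le\Lambda$. Hence $d(l)\le C(1+|l|)\mathcal E(\psi)$ for all $l$. By Lemma 6(a),
$$|F_t'''(x)-\mathbb Ef'''(x+q(t)Z)|\le C\,\mathcal E(\varphi(t)).$$
The function $F_t$ is odd. Whenever $\mathcal E(\varphi(t))$ is below a small constant, Lemma 6(c) and (12) therefore give
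$$m(t+\Delta)\ge a(t)\,m(t)\big(1+c\Delta m(t)^2-C\Delta\sqrt\alpha\big). \tag{15}$$

The Fourier multiplier of $\mathcal E^2$ is the bounded function $\gamma(\vartheta)=2\epsilon\sum_{|l|\le2\Lambda}(1-\cos\vartheta l)$. The matrix $A/a$ is positive semidefinite, and by Lemma 6(b) its multiplier is at most $1-c\Delta\gamma$. Iterating (11) gives
$$q(t)\le C\sqrt\alpha\,\Pi(t)\sum_{s<t}\frac{\Delta}{\Pi(s)},\qquad \mathcal E(\varphi(t))\le C\sqrt\alpha\,\Pi(t)\sum_{s<t}\frac{\Delta}{\Pi(s)\sqrt{1+t-s}} . \tag{16}$$

By (8) and Lemma 6(a), there are $b\in(0,1)$ and $c_0>0$ such that $m,q\le b$ implies $a\ge e^{c_0\Delta}$. Let $\tau$ be the first time at which $m\ge b$. We claim that, for some constant $c_1\in(0,1]$ and $t_*=c_1/\sqrt\alpha$,
$$\Pi(t)\ge\min\big(e^{c_0t},\,c_1/\sqrt\alpha\big)\qquad(t\le\min(\tau,t_*)). \tag{17}$$

Indeed, suppose that the first sum in (16) has so far been at most $2+1/c_0$. Then $q\le C\sqrt\alpha\,\Pi$. Before time $\tau$, the gain $\Pi$ therefore grows at rate at least $c_0$ whenever $\sqrt\alpha\,\Pi\le b/C$. It loses at most a constant factor in one step. This gives (17) for a suitable $c_1$. In turn, (17) bounds the sum by $1+1/c_0+t\sqrt\alpha/c_1$, which closes the induction for $t\le t_*$.

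Insert (17), (14) and $\Pi(t)\le e^{Ct}$ into (16). For $t\le\min(\tau,t_*)$ we obtain
$$\mathcal E(\varphi(t))\le C\min(1,\sqrt\alpha\,e^{Ct})\Big(\frac1{\sqrt{1+t}}+\sqrt{\alpha t}\Big)\le\frac C{\sqrt{\log(1/\alpha)}} . \tag{18}$$
For small $\alpha$, inequality (15) thus holds throughout this interval.

### 6.4. Growth of the overlap

*Proof of Theorem 5.* We follow the process through three stages.

*The signal emerges.* Put $\rho=m/\Pi$ and consider $t\le\min(\tau,t_*)$. By (15), $\rho\ge cm_0$. After the time $t_1=c_0^{-1}\log\alpha^{-1/2}$, (17) gives
$$m\ge c_1\rho/\sqrt\alpha\ge c\,m_0/\sqrt\alpha\ge c\,C_*\alpha^{1/4}.$$
For large $C_*$, the term $c\Delta m^2$ in (15) is then at least twice the error term. Hence
$$\rho(t+\Delta)\ge\rho(t)\big(1+c\Delta\rho(t)^2/\alpha\big).$$
Since $\rho^2/\alpha\le c_1^{-2}$, the quantity $\rho^{-2}$ decreases by at least $c\Delta/\alpha$ per step. This can last at most a time $C\alpha/m_0^2\le CC_*^{-2}\alpha^{-1/2}$. For large $C_*$ and small $\alpha$, we conclude that
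$$\tau\le t_1+2+C\alpha/m_0^2<t_* .$$

*The cross-talk decays.* Fix a duration $T_1$, and take $\alpha$ small depending on it. The constants $c,C$ below do not depend on $T_1$. By (11) and (18), $\mathcal E(\varphi)$ stays small on $[\tau,\tau+T_1]$, so (15) holds there.

Restart the gain at $\Pi(\tau)=1$, and again put $\rho=m/\Pi$. Then (11) gives $q\le2\Pi$, and (15) gives $\rho\ge b/2$. Thus $q\le2m/\rho\le4m/b$. If $m\le b^2/4$, then both $m$ and $q$ are at most $b$, and $m$ increases. Hence $m\ge c$ throughout the interval. By (15), $\rho$ grows exponentially, so
$$q(t)\le Ce^{-c(t-\tau)}.$$

Lemma 6(c) with $q=0$ gives $(f(m)/m)'\le-cm$. Moreover, $f$ is increasing and $m_*\ge c$. For $m\ge c$ it follows that $f(m)-m=-v\,(m-m_*)$ with $c\le v\le1$. By (13),
$$|m(t+\Delta)-m_*|\le(1-c\Delta)|m(t)-m_*|+C\Delta\big(q(t)+\sqrt\alpha\big). \tag{19}$$
A large enough constant $T_1$ therefore brings $(m,q)$ into any prescribed neighbourhood of $(m_*,0)$.

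*The pattern is retained.* Lemma 6(c) gives $f'(m_*)\le1-cm_*^2$. Thus $g\le1-c$ in a fixed neighbourhood of $(m_*,0)$. There (11) gives
$$q(t+\Delta)\le(1-c\Delta)q(t)+C\Delta\sqrt\alpha .$$
Put $V=|m-m_*|+C'q$ with a large constant $C'$. Combining the last inequality with (19) gives
$$V(t+\Delta)\le(1-c\Delta)V(t)+C\Delta\sqrt\alpha .$$
A small sublevel set of $V$ is therefore invariant. After a further time $C\log(1/\alpha)$, we have $V\le C\sqrt\alpha$ at all later times. Enlarging $C_*$ completes the proof. ∎

## 7. Summary

We studied recall from a random cue at extensive load, in the limit $N\to\infty$ at fixed time. The function $\Phi$ gives the optimal performance of local rules at every load, and it bounds the quantum Monte Carlo dynamics under every annealing schedule.

At small load, a cue with $m_0\le0.68\,\alpha^{3/4}$ never produces an overlap above $\alpha^{1/4}$. Under (8), a cue with $m_0\ge C_*\alpha^{3/4}$ is recalled by the worldline dynamics and then retained. The fixed point of the flow in [11] is thus correct up to $O(\sqrt\alpha)$, but its basin of attraction loses an interval of width of order $\alpha^{3/4}$.

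We have not determined the sharp constant for the heat-bath dynamics itself. For single-spin updates with $M>1$, and for the noiseless parallel dynamics, we proved only the obstruction to recall. Times that grow with $N$, and the asymmetric couplings of [11], are not treated.
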